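# A Gaussian Quantile Determines the Covariance Bounds for Randomized Sensor Selection to First Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kalman filter estimates an $m$-dimensional state from $n_s$ scalar sensors, drawn independently from a pool. Calle and Bopardikar showed that, with probability $1-\delta$, its steady-state error covariance lies between the Riccati solutions obtained by scaling the mean information matrix by $1\pm\epsilon_0$. Here $\epsilon_0^2=(4\rho/n_s)\log(2m/\delta)$, and $\rho$ bounds each sensor's information relative to the mean. We study the smallest width $\epsilon^\star$ that can replace $\epsilon_0$ for a given plant, pool and sampling distribution. We assume positive definite process noise, uncorrelated sensor noises, a detectable mean system and $\delta\le1/2$. We define a quantile $\epsilon_G\le\epsilon_0/\sqrt2$ of the norm of an explicit Gaussian matrix and prove that $|\epsilon^\star-\epsilon_G|\le\eta\epsilon_G+\kappa_\eta\epsilon_0^2$ for every $\eta\in(0,1]$. The constant $\kappa_\eta$ is large, but it depends on $\eta$ alone. Thus $\epsilon_G$ is the optimal width, with leading constant one, whenever $\epsilon_0^2/\epsilon_G\to0$. Examples show that $\epsilon^\star$ can be smaller than $\epsilon_0$ by a factor of order $\sqrt{m\log m}$, and that the term $\epsilon_0^2$ cannot be dropped.

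**Keywords:** Sensor selection, Kalman filtering, Gaussian comparison, random matrices

## I. Introduction

Drawing sensors at random is an inexpensive way to instrument a large system, but it makes the accuracy of the estimator random. A designer therefore needs deterministic matrices that enclose the error covariance with a prescribed probability. The enclosure introduced in [1] has a width that depends on only four numbers: the state dimension, the sample size, the confidence level and the largest relative information of a sensor. It ignores the geometry of the pool and the averaging that the filter performs over time. This leads to a question: *For a given plant and a given sampling distribution, how narrow can the enclosure be?* We answer it up to a factor arbitrarily close to one and an additive term proportional to the square of the width in [1].

### A. Literature Review

Early work on random sensor selection, such as [4], bounded the expected error covariance. Calle and Bopardikar [1] obtained high-probability semi-definite bounds by combining the Ahlswede–Winter inequality with monotonicity of the Riccati equation. They treated partitioned and constrained pools in [2]. In [3] they gave one-sided refinements in which $\rho$ is lowered by at most one. The matrix Chernoff inequalities [5] improve the numerical constant. All these widths depend only on $(m,\rho,n_s,\delta)$, so they must accommodate the worst instance with those parameters.

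Finer information about a sum of random matrices comes from the Gaussian matrix with the same covariance. Brailovskaya and van Handel [6] proved that the two spectra are close. Tropp [7], [8] proved one-sided comparisons for the extreme eigenvalues, and the idea of using Stahl's theorem [9] for such comparisons is his. The spectral estimates of [6] and [7] contain an error of order at least $\varsigma\sqrt{\log m}$, where $\varsigma^2$ is the weak variance defined in (5). Such a term can be much larger than the norm being estimated. Section IV gives a filtering example of this, in which the expected trace exponential suffers the same loss.

Our comparison argument applies Lindeberg's replacement method to a soft maximum, as was done for random vectors in [10], [11]. It controls third derivatives by second derivatives, in the manner of [12]. The filtering argument uses the classical fixed-gain and least-squares descriptions of the Kalman filter [13].

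### B. Contributions

We make three contributions, under the assumptions of Section II.

First, we replace the width in [1, Theorem 1] by a Gaussian quantile and prove a converse for every instance. For $\delta\le1/2$, the two bounds match up to a factor $1\pm\eta$ and an additive term $\kappa_\eta\epsilon_0^2$. No stability margin, condition number or pool size enters the constant.

Second, we compare the norm of a sum of bounded, centered, independent and identically distributed (i.i.d.) symmetric matrices with the norm of its Gaussian counterpart. The comparison holds in both directions and has no term $\varsigma\sqrt{\log m}$.

Third, we give examples showing that the optimal width can be essentially $\epsilon_0/\sqrt2$, that it can be smaller by a factor of order $\sqrt{m\log m}$, and that the second-order term is needed.

### C. Outline of the paper

Section II states the model and the problems. Section III presents the results, Section IV works out the examples, and Section V concludes. The appendix contains the comparison theorem and the proofs.

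## II. Problem Formulation

### A. Notation

We write $\|\cdot\|$ for the spectral norm and $\preceq$ for the semi-definite order. Logarithms are natural. For $M\succeq0$, let $M^{+/2}$ be the square root of its pseudo-inverse. For a symmetric $D$ whose range lies in that of $M$, put
$$\|D\|_M=\|M^{+/2}DM^{+/2}\|=\min\{t\ge0:-tM\preceq D\preceq tM\}.$$
The variables $g,g_1,g_2,\dots$ are independent standard Gaussians, and $z_\delta$ is defined by $\mathbb P[|g|>z_\delta]=\delta$. The covariance of a random matrix means the joint covariance of its entries.

### B. Sampling Scheme

The pool has $n_c$ candidates. Candidate $j$ measures $\boldsymbol c_j^Tx_t$ in noise of variance $\boldsymbol\sigma_j^2>0$, and its information matrix is $\mathcal Z_j=\boldsymbol\sigma_j^{-2}\boldsymbol c_j\boldsymbol c_j^T$. The selection $\mathcal S$ consists of $n_s$ independent draws from a distribution $p$ and is then held fixed. Candidates with $p_j=0$ are discarded.

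Let $Z_1,\dots,Z_{n_s}$ be the sampled information matrices, and set
$$U=\sum_jp_j\mathcal Z_j,\qquad Y_{\mathcal S}=\sum_{i=1}^{n_s}Z_i,\qquad \bar Y=n_sU.$$
We exclude the trivial case $U=0$. As in [1], $\rho\ge1$ is any number such that $\mathcal Z_j\preceq\rho U$ for all $j$.

### C. Model

The state $x_t\in\mathbb R^m$ and the output $y_t\in\mathbb R^{n_s}$ obey
$$x_{t+1}=Ax_t+w_t,\qquad y_t=C_{\mathcal S}x_t+v_t.$$
The noises are independent, white, centered and Gaussian, with covariances $Q$ and $R_{\mathcal S}$.

**Assumption 1.** $Q\succ0$ and $R_{\mathcal S}$ is diagonal, so that $C_{\mathcal S}^TR_{\mathcal S}^{-1}C_{\mathcal S}=Y_{\mathcal S}$.

**Assumption 2.** The pair $(A,U^{1/2})$ is detectable.

Both assumptions are also made in [1]. The matrix $A$ may be unstable and $U$ may be singular.

### D. Sensor Selection for Kalman Filtering

If $Y\succeq0$ and $(A,Y^{1/2})$ is detectable, the steady-state filtered covariance $\mathcal P(Y)$ is the unique positive definite solution of
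$$P^{-1}=(APA^T+Q)^{-1}+Y.$$
For $\epsilon\in(0,1)$, define
$$P_{\mathcal S}=\mathcal P(Y_{\mathcal S}),\qquad P_U=\mathcal P((1-\epsilon)\bar Y),\qquad P_L=\mathcal P((1+\epsilon)\bar Y),$$
and the event
$$\mathcal E(\epsilon)=\{(A,C_{\mathcal S})\text{ is detectable and }P_L\preceq P_{\mathcal S}\preceq P_U\}.$$
We call $\epsilon$ the *width*. Since $\mathcal P$ is order-reversing, a smaller width tightens both bounds. Theorem 1 of [1] gives $\mathbb P[\mathcal E(\epsilon_0)]\ge1-\delta$ for
$$\epsilon_0=\sqrt{\frac{4\rho}{n_s}\log\frac{2m}{\delta}},\tag{1}$$
provided that $\epsilon_0<1$. There, detectability of $(A,C_{\mathcal S})$ is a hypothesis. Here it is part of the event.

### E. Problem Statement

**Problem 1.** Given the plant, the pool, $p$, $n_s$ and $\delta$, estimate from above and below the optimal width
$$\epsilon^\star=\inf\{\epsilon\in(0,1):\mathbb P[\mathcal E(\epsilon)]\ge1-\delta\},$$
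where the infimum of the empty set is taken to be $1$.

**Problem 2.** Find a valid width that reflects the plant and the pool and is explicit in $\delta$.

Sections III-A and III-B address these problems in turn.

## III. Main Results

We first reduce $\mathcal E(\epsilon)$ to a bound on the norm of a linear function of $Y_{\mathcal S}$. We then replace that function by a Gaussian matrix. Assumptions 1 and 2 are in force throughout.

### A. Steady-State Solution Guarantees

Let $L=\mathcal P(\bar Y)$ be the covariance of the mean system, and let $F=(I-L\bar Y)A$ be its closed-loop matrix. This matrix is Schur stable (Appendix B). Define
$$\mathcal T(D)=\sum_{k\ge0}F^kLDL(F^T)^k,\qquad N=\mathcal T(\bar Y),\qquad \Phi(D)=N^{+/2}\mathcal T(D)N^{+/2}.$$
The map $\mathcal T$ preserves the semi-definite order. Hence, whenever the range of $D$ lies in that of $\bar Y$,
$$\|\Phi(D)\|=\|\mathcal T(D)\|_N\le\|D\|_{\bar Y}.\tag{2}$$
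The sampling error as seen by the filter is
$$V=\Phi(Y_{\mathcal S}-\bar Y)=\sum_{i=1}^{n_s}\Phi(Z_i-U).$$
Its summands are i.i.d. and centered. By (2), their norms are at most $\rho/n_s$.

**Lemma 1 (Deterministic Bounds).** *Suppose that $\|Y_{\mathcal S}-\bar Y\|_{\bar Y}\le r\le1/2$. Then, for every $\epsilon\in(0,1)$,*
$$\epsilon\ge\|V\|+2r^2\ \Longrightarrow\ \mathcal E(\epsilon)\ \Longrightarrow\ \epsilon\ge\|V\|-2r^2.$$

The centered Gaussian matrix with the same covariance as $V$ is
$$W=\sum_{j=1}^{n_c}\sqrt{n_sp_j}\;g_j\,\Phi(\mathcal Z_j-U).\tag{3}$$
Its norm quantile and its weak variance are
$$\epsilon_G=\min\{x\ge0:\mathbb P[\|W\|>x]\le\delta\},\tag{4}$$
$$\varsigma^2=\max_{\|u\|=1}\mathbb E(u^TWu)^2.\tag{5}$$
Once $L$ and $N$ are known, each sample of $W$ requires the solution of one Lyapunov equation.

**Theorem 1 (Matching Steady-State Bounds).** *Let $\delta\in(0,1/2]$, $\eta\in(0,1]$ and $\kappa_\eta=8000\,\eta^{-2}\log^2(131/\eta)$. For every $\epsilon\in(0,1)$:*

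*(i) If $\epsilon\ge(1+\eta)\epsilon_G+\kappa_\eta\epsilon_0^2$, then $\mathbb P[\mathcal E(\epsilon)]\ge1-\delta$.*

*(ii) If $\epsilon\le(1-\eta)\epsilon_G-\kappa_\eta\epsilon_0^2$, then $\mathbb P[\mathcal E(\epsilon)]<1-\delta$.*

*Consequently,*
$$|\epsilon^\star-\epsilon_G|\le\eta\,\epsilon_G+\kappa_\eta\,\epsilon_0^2.\tag{6}$$

**Remark 1.** By (6), $\epsilon^\star/\epsilon_G\to1$ along every sequence of instances for which $\epsilon_0^2/\epsilon_G\to0$. The dimension, the plant, the pool and $\delta\le1/2$ may all vary along the sequence. If instead $\epsilon_G=O(\epsilon_0^2)$, the theorem gives $\epsilon^\star=O(\epsilon_0^2)$, but it need not identify the order of $\epsilon^\star$.

**Remark 2.** The constant $\kappa_\eta$ has not been optimized, and part (i) improves numerically on (1) only when $\epsilon_0$ is small. Both widths are deterministic, so the smaller may always be used.

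The next lemma locates $\epsilon_G$.

**Lemma 2 (Range of the Gaussian Quantile).** *For $\delta\in(0,1/2]$,*
$$\frac{\varsigma}{2}\sqrt{\log\frac2\delta}\ \le\ \epsilon_G\ \le\ \sqrt{\frac{2(\rho-1)}{n_s}\log\frac{2m}\delta}\ \le\ \frac{\epsilon_0}{\sqrt2},\tag{7}$$
*and $\mathbb E\|W\|^2\le5\epsilon_G^2$. If $U\succ0$ and $\tau=\|N\|_{L\bar YL}$, then also*
$$\epsilon_G\ge\frac1{2\tau-1}\sqrt{\frac{m-1}{5n_s}}.\tag{8}$$

**Remark 3.** The number $\tau\ge1$ measures the memory of the mean filter. For $U\succ0$ and $m\ge2$, (8) shows that $\epsilon^\star/\epsilon_G\to1$ as soon as
$$n_s\gg\frac{\tau^2\rho^2}{m}\log^2\frac{2m}\delta.$$
For bounded $\tau$ and $\rho=O(m)$, the right side exceeds the sample size required in [1] by only one logarithmic factor.

### B. A Bound Explicit in the Confidence Level

The next bound needs only $\mathbb E\|W\|$ and $\varsigma$, and it has smaller constants.

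**Theorem 2 (Explicit Width).** *Let $\delta\in(0,1)$ and put*
$$t=\mathbb E\|W\|+\varsigma\sqrt{2\log\frac2\delta},\qquad r=\sqrt{\frac{4\rho}{n_s}\log\frac{4m}\delta}.$$
*If $\epsilon=(\sqrt t+5r)^2<1$, then $\mathbb P[\mathcal E(\epsilon)]\ge1-\delta$.*

**Remark 4.** For $\delta\le1/2$, Lemma 2 gives $t\le6\epsilon_G$. By Theorem 1, the width in Theorem 2 is then at most a universal constant times $\epsilon^\star+\epsilon_0^2$.

## IV. Examples

The examples are analytical, and $\delta\in(0,1/2]$ is fixed. The first two use the same pool: $\boldsymbol c_j$ is the $j$-th coordinate vector of $\mathbb R^m$ with $m\ge2$, $\boldsymbol\sigma_j^2=n_s/m$, and $p$ is uniform. Then $\bar Y=I$ and $\rho=m$. Write $\bar g$ for the average of $g_1,\dots,g_m$.

**Example 1 (No memory).** Let $A=0$ and $Q=I$. Then $\Phi$ is the identity and
$$\|W\|=\sqrt{m/n_s}\,\max_j|g_j-\bar g|.$$
As $m\to\infty$, we get $\epsilon_G\sim\sqrt{2m\log m/n_s}\sim\epsilon_0/\sqrt2$. If also $n_s\gg m\log m$, Theorem 1 gives $\epsilon^\star\sim\epsilon_0/\sqrt2$. In this regime, a width depending only on $(m,\rho,n_s,\delta)$ can gain asymptotically at most a factor $\sqrt2$ over (1).

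**Example 2 (Transport on a ring).** Let $A$ be the cyclic shift. Put $\omega=1-1/m$ and $Q=\omega^{-1/2}(1-\sqrt\omega)^2I$. Then $L=(1-\sqrt\omega)I$ and $F=\sqrt\omega A$. The matrix $W$ is diagonal and, with indices modulo $m$,
$$W_{ii}=\sqrt{\frac m{n_s}}\sum_{k=0}^{m-1}a_k(g_{i-k}-\bar g),\qquad a_k=\frac{(1-\omega)\omega^k}{1-\omega^m}.$$
The weights decrease and $a_0\le2/m$. The partial sums of $(g_j-\bar g)/\sqrt m$ can be realized as values of a Brownian bridge $b$, and a sum over a cyclic arc is a difference of two such values. Summation by parts gives $\|W\|\le4\sup|b|/\sqrt{n_s}$. Since $\mathbb P[\sup|b|>x]\le2e^{-2x^2}$,
$$\epsilon_G\le\sqrt{\frac{8\log(2/\delta)}{n_s}}.$$
Moreover, as $m\to\infty$,
$$n_s\varsigma^2=m\sum_ka_k^2-1\ \longrightarrow\ \frac{e+1}{2(e-1)}-1>0.$$
By (7), $\epsilon_G$ has order $n_s^{-1/2}$. For $n_s\gg m^2\log^2m$, so does $\epsilon^\star$. It is then smaller than $\epsilon_0$ by a factor of order $\sqrt{m\log m}$.

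Every $W_{ii}$ has variance $\varsigma^2$. Therefore
$$\inf_{\beta>0}\beta^{-1}\log\mathbb E\operatorname{tr}e^{\beta W}=\varsigma\sqrt{2\log m}.$$
Even after the reduction in Lemma 1, the trace-exponential bound overestimates the width by a factor of order $\sqrt{\log m}$.

**Example 3 (The second-order term is needed).** Let $m=2$, $A=\operatorname{diag}(1,0)$ and $Q=\operatorname{diag}(q,1)$. Draw uniformly from the two sensors $(1,\pm1)^T$, each with noise variance $n_s$. Then $\rho=2$, $\bar Y=I$ and
$$Y_{\mathcal S}=\begin{pmatrix}1&\xi\\ \xi&1\end{pmatrix},$$
where $\xi$ is the average of $n_s$ random signs.

Taking a Schur complement shows that $x=(P_{\mathcal S})_{11}$ solves
$$\frac1x-\frac1{x+q}=1-\frac{\xi^2}2.$$
The entry $(P_U)_{11}$ solves the same equation with right side $1-\epsilon$. The left side is strictly decreasing in $x$, so $\mathcal E(\epsilon)$ forces $\epsilon\ge\xi^2/2$. Appendix C shows that $z_\delta^2\ge\frac14\log(2/\delta)$, which is at least $\frac16\log(4/\delta)$. The central limit theorem now gives $\epsilon^\star\ge\epsilon_0^2/100$ for all large $n_s$, uniformly in $q$.

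On the other hand, $L=\operatorname{diag}(l,1/2)$ and $F=\operatorname{diag}(1-l,0)$, where $l\to0$ as $q\to0$. Substitution in (3) gives $\epsilon_G=z_\delta\sqrt{l(2-l)/n_s}$, which tends to zero with $q$. Thus no constant multiple of $\epsilon_G$ is a valid width for all plants, and the additive term in (6) cannot be replaced by $o(\epsilon_0^2)$.

## V. Conclusion

For $\delta\le1/2$, the optimal width in the covariance bounds of [1] is a Gaussian quantile, up to a factor $1\pm\eta$ and an additive term $\kappa_\eta\epsilon_0^2$. This holds for every plant and pool satisfying Assumptions 1 and 2.

Optimality here refers to the family $(P_L,P_U)$, and enclosures of other shapes may be tighter. It remains open to determine $\epsilon^\star$ when the second-order term dominates, to reduce $\kappa_\eta$ to a practical size, and to optimize the new bound over $p$.

## Appendix

We use five published results.

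**(F1) Matrix Chernoff bound** [5]. For $r\in(0,1)$,
$$\mathbb P[\|Y_{\mathcal S}-\bar Y\|_{\bar Y}>r]\le2m\,e^{-n_sr^2/(4\rho)}.$$
This is the form used in [1], applied on the range of $U$.

**(F2) Matrix Gaussian series** [5]. A centered symmetric Gaussian matrix $G$ of order at most $m$ satisfies $\mathbb P[\|G\|>x]\le2m\exp(-x^2/(2\|\mathbb EG^2\|))$.

**(F3) Gaussian concentration** [14]. If $\zeta$ is a $\varsigma$-Lipschitz function of a standard Gaussian vector, then $\log\mathbb Ee^{\lambda\zeta}\le\lambda\mathbb E\zeta+\lambda^2\varsigma^2/2$.

**(F4) S-inequality** [15]. Suppose a closed symmetric convex set $K$ has standard Gaussian measure $\mathbb P[|g|\le z]$. Then the measure of $tK$ is at least $\mathbb P[|g|\le tz]$ for $t\ge1$, and at most $\mathbb P[|g|\le tz]$ for $0<t\le1$.

**(F5) Stahl's theorem** [9]. For symmetric $H$ and $X$, there is a finite positive measure $\mu$ on the convex hull of the spectrum of $X$ such that $\operatorname{tr}e^{H+tX}=\int e^{t\xi}\,d\mu(\xi)$ for all real $t$. The usual statement, for semi-definite $X$, gives this one after a shift by a multiple of $I$.

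Call a $C^3$ function $\varphi:\mathbb R\to\mathbb R$ *$\lambda$-regular* if
$$\varphi'>0,\qquad|\varphi''|\le\lambda\varphi',\qquad|\varphi'''|\le\lambda^2\varphi'.$$
The class is closed under translation, and $\log\varphi'$ is $\lambda$-Lipschitz. It contains $e^{\lambda x}$ and $(1+e^{-\lambda x})^{-1}$.

**Theorem 3 (Two-Sided Gaussian Comparison).** *Let $V$ be a sum of $n$ i.i.d. centered symmetric $m\times m$ matrices of norm at most $B$. Let $W$ be the centered Gaussian matrix with the same covariance as $V$, and define $\varsigma$ by (5). If $0<\lambda\le\beta\le1/(64B)$ and $\varphi$ is $\lambda$-regular, then*
$$\mathbb E\varphi(\|V\|)\le\mathbb E\varphi\Big(e^{21\beta B}\|W\|+70\beta B\lambda\varsigma^2+\frac{\log(2m)}\beta\Big).\tag{9}$$
*The same inequality holds with $V$ and $W$ interchanged.*

### A. Proof of Theorem 3

Define $f(H)=\beta^{-1}\log\operatorname{tr}(e^{\beta H}+e^{-\beta H})$. Then
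$$\|H\|\le f(H)\le\|H\|+\beta^{-1}\log(2m).\tag{10}$$

*Step 1: Taylor expansion.* Fix symmetric $H$ and $X$ with $\beta\|X\|\le\theta\le1/10$, and let $\psi(s)=f(H+sX)$. Apply (F5) to $\beta\operatorname{diag}(H,-H)$ and $\operatorname{diag}(X,-X)$. This gives
$$\psi(s)=\beta^{-1}\log\int e^{\beta s\xi}\,d\mu(\xi),$$
with $\mu$ supported in $[-\theta/\beta,\theta/\beta]$. Hence $\psi'$, $\psi''/\beta$ and $\psi'''/\beta^2$ are the mean, variance and third central moment of a probability measure on that interval. It follows that
$$|\psi'|\le\theta/\beta,\qquad\psi''\ge0,\qquad|\psi'''|\le2\theta\psi''.$$

Put $a=\psi'(0)$, $b=\psi''(0)$, $w=\varphi'(f(H))$ and $w_2=\varphi''(f(H))$. Since $\lambda|\psi'|\le\theta$, we have for $s\in[0,1]$
$$\varphi'(\psi)\le e^\theta w,\qquad\psi''\le e^{2\theta}b,\qquad\lambda(\psi')^2\le\lambda a^2+2\theta e^{2\theta}b.$$
The last bound follows by integrating $2\lambda\psi'\psi''$. Therefore
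$$|(\varphi\circ\psi)'''|=|\varphi'\psi'''+3\varphi''\psi'\psi''+\varphi'''(\psi')^3|\le w\theta e^\theta\big[(5+2\theta)e^{2\theta}b+\lambda a^2\big].$$
Taylor's formula yields
$$\Big|\varphi(f(H+X))-\varphi(f(H))-wa-\tfrac12(wb+w_2a^2)\Big|\le w\theta\,(1.2\,b+0.2\,\lambda a^2).\tag{11}$$
For fixed $H$, the number $b$ is a quadratic form in $X$. Also $a=\operatorname{tr}(\Theta X)$, where $\Theta=\sinh(\beta H)/\operatorname{tr}\cosh(\beta H)$ has trace norm at most one.

*Step 2: Replacing one summand.* Let $X$ and $X'$ be centered symmetric random matrices with the same covariance. Suppose that $\beta\|X\|\le\theta$ and $\beta\|X'\|\le\theta$, where $\theta\le1/25$. Let $v$ satisfy
$$\max_{\|u\|=1}\mathbb E(u^TXu)^2\le v\le\theta^2/\beta^2.$$
We claim that, for every fixed $H$,
$$\mathbb E\varphi(f(H+X))\le\mathbb E\varphi\big(f(H+e^{3\theta}X')+5\theta\lambda v\big).\tag{12}$$

The moments $\mathbb Ea=0$, $\mathbb Ea^2$ and $\mathbb Eb$ are the same for $X$ and $X'$. Diagonalizing $\Theta$ and applying Minkowski's inequality gives $\mathbb Ea^2\le v$.

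Put $c=e^{3\theta}\le1.13$. Apply (11) to $X$, and also to $cX'$ with $c\theta$ in place of $\theta$. Using $|w_2|\le\lambda w$, we obtain
$$\begin{aligned}
\mathbb E\varphi(f(H+X))-\mathbb E\varphi(f(H+cX'))\le{}&\tfrac12w\,\mathbb Eb\,\big[1+2.4\theta-c^2(1-2.4c\theta)\big]\\
&+w\lambda v\,\big[\tfrac12(c^2-1)+0.2\theta(1+c^3)\big].
\end{aligned}$$
The first bracket is nonpositive, because
$$c^2(1-2.4c\theta)\ge(1+6\theta)(1-2.8\theta)\ge1+2.4\theta.$$
The second bracket is at most $3.4\theta+0.5\theta<4\theta$.

It remains to account for the shift in (12). We have $\lambda|f(H+cX')-f(H)|\le c\theta$ and $\lambda\cdot5\theta\lambda v\le5\theta^3$. On the interval traversed by the shift, therefore, $\varphi'\ge we^{-c\theta-5\theta^3}\ge0.9w$. The shift increases the expectation by at least $4.5\,w\theta\lambda v$, which proves (12).

*Step 3: Doubling the number of summands.* Let $X_1,X_2,\dots$ be independent copies of a summand of $V$, and put
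$$V_k=2^{-k/2}\sum_{i=1}^{2^kn}X_i,\qquad\theta_k=2^{1-k/2}\beta B.$$
Then $\theta_k\le1/32$ and $\sum_{k\ge0}\theta_k\le7\beta B$.

Let $1\le t\le\sqrt2$, and group the summands of $V_{k+1}$ in pairs. Both $tV_k$ and $tV_{k+1}$ are then sums of $2^kn$ i.i.d. matrices. The two kinds of summand have the same covariance and have norm at most $\theta_k/\beta$. Since $\varsigma^2\le nB^2$, they satisfy the hypotheses of Step 2 with $\theta=\theta_k$ and $v=2^{1-k}\varsigma^2/n$.

Take the two families independent and replace the summands one at a time. At each replacement, condition on the other summands and apply (12) to a translate of $\varphi$. This gives
$$\mathbb E\varphi(f(tV_k))\le\mathbb E\varphi\big(f(te^{3\theta_k}V_{k+1})+10\theta_k\lambda\varsigma^2\big).$$
Step 2 is symmetric in $X$ and $X'$, so this also holds with $V_k$ and $V_{k+1}$ interchanged.

Chain these inequalities between levels $0$ and $K$, in either direction. The accumulated scale never exceeds $e^{21\beta B}\le e^{21/64}<\sqrt2$. The accumulated shift is at most $70\beta B\lambda\varsigma^2$. By (10) and monotonicity of $\varphi$, both assertions of the theorem hold with $V_K$ in place of $W$.

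Finally, $V_K$ converges to $W$ in distribution by the central limit theorem. By Hoeffding's inequality, the entries of $V_K$ are sub-Gaussian uniformly in $K$. Since $\varphi$ grows at most exponentially, the expectations converge. ∎

### B. Proof of Lemma 1

Write $\bar Y=\Gamma\Gamma^T$ with $\Gamma$ of full column rank, and put $\Sigma=ALA^T+Q$. Then $I-L\bar Y=L\Sigma^{-1}$, and
$$L=FLF^T+L\Sigma^{-1}Q\Sigma^{-1}L+L\bar YL.\tag{13}$$
Thus $L-FLF^T\succ0$, and $F$ is Schur stable.

Consider $Y=\bar Y+D$, where $D=\Gamma E\Gamma^T$ with $E$ symmetric and $\|E\|<1$. The matrices $Y$ and $\bar Y$ have the same kernel, so $(A,Y^{1/2})$ is detectable. We show that $P=\mathcal P(Y)$ satisfies
$$-\mathcal T(D)\preceq P-L\preceq\mathcal T\big(\Gamma[(I+E)^{-1}-I]\Gamma^T\big).\tag{14}$$

*Upper bound.* The information $Y$ is that of the output matrix $\Gamma^T$ with noise covariance $(I+E)^{-1}$. The optimal measurement update is no worse than the update with gain $L\Gamma$. Hence
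$$P\preceq(I-L\bar Y)(APA^T+Q)(I-L\bar Y)^T+L\Gamma(I+E)^{-1}\Gamma^TL.$$
Subtracting (13) gives
$$P-L\preceq F(P-L)F^T+L\Gamma[(I+E)^{-1}-I]\Gamma^TL.$$
Iterating this inequality and using $F^k\to0$ proves the upper bound.

*Lower bound.* For every vector $x$,
$$x^T(APA^T+Q)^{-1}x=\min_y\big\{y^TP^{-1}y+(x-Ay)^TQ^{-1}(x-Ay)\big\}.$$
When $P$ is replaced by $L$, the minimizer is $y=Jx$ with $J=LA^T\Sigma^{-1}$. Use this $y$ for $P$ as well, and subtract the two Riccati equations. The result is
$$P^{-1}-L^{-1}\preceq J^T(P^{-1}-L^{-1})J+D.$$
Put $M=L(P^{-1}-L^{-1})L$. Since $LJ^T=FL$, we get $M\preceq FMF^T+LDL$, and hence $M\preceq\mathcal T(D)$. Also
$$P-L+M=(P-L)P^{-1}(P-L)\succeq0.$$
This proves (14).

*The two implications.* Taking $E=\mp\epsilon I$ in (14) gives
$$\epsilon N\preceq P_U-L\preceq\frac\epsilon{1-\epsilon}N,\qquad-\epsilon N\preceq P_L-L\preceq-\frac\epsilon{1+\epsilon}N.\tag{15}$$
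Now take $D=Y_{\mathcal S}-\bar Y$, so that $\|E\|\le r\le1/2$. Then $(A,C_{\mathcal S})$ is detectable and $(I+E)^{-1}-I\preceq-E+2r^2I$. Therefore
$$-\mathcal T(D)\preceq P_{\mathcal S}-L\preceq-\mathcal T(D)+2r^2N.\tag{16}$$
Let $t=\|V\|=\|\mathcal T(D)\|_N$. By (2), $t\le r$.

Suppose that $\epsilon\ge t+2r^2$. Then $\epsilon\ge t/(1-t)$, so $\epsilon/(1+\epsilon)\ge t$. By (15) and (16),
$$P_L-L\preceq-tN\preceq P_{\mathcal S}-L\preceq\epsilon N\preceq P_U-L.$$
Thus $\mathcal E(\epsilon)$ holds.

Conversely, suppose that $\mathcal E(\epsilon)$ holds. If $\epsilon\ge r$, then $\epsilon\ge t$. Otherwise $\epsilon/(1-\epsilon)\le\epsilon+2r^2$, and (15) and (16) give $\pm\mathcal T(D)\preceq(\epsilon+2r^2)N$. In both cases $t\le\epsilon+2r^2$. ∎

### C. Proof of Lemma 2

*Lower bound in (7).* For a maximizing vector $u$ in (5), the variable $|u^TWu|\le\|W\|$ has the law of $\varsigma|g|$. Hence $\epsilon_G\ge\varsigma z_\delta$.

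The Gaussian hazard rate is at most $x+1$ for $x\ge0$. So $e^{4x^2}\mathbb P[g>x]$ increases for $x\ge1/2$, and it exceeds one at $z_{1/2}=0.674\ldots$. Evaluating it at $z_\delta\ge z_{1/2}$ gives $z_\delta^2\ge\frac14\log(2/\delta)$.

*Upper bound in (7).* Work on the range of $U$, and put
$$D_G=\sum_j\sqrt{n_sp_j}\,g_j(\mathcal Z_j-U),\qquad G=\bar Y^{+/2}D_G\bar Y^{+/2},\qquad\tilde Z=U^{+/2}Z_1U^{+/2}.$$
Then $W=\Phi(D_G)$, and $\|W\|\le\|G\|$ by (2). Since $\tilde Z^2\preceq\rho\tilde Z$,
$$\mathbb EG^2=\frac{\mathbb E\tilde Z^2-I}{n_s}\preceq\frac{\rho-1}{n_s}I.$$
The bound follows from (F2).

*Second moment.* The claim is trivial if $W$ vanishes identically. Otherwise $\|W\|$ has a continuous distribution, so $\epsilon_G>0$ and $\mathbb P[\|W\|>\epsilon_G]=\delta$. The function $x\mapsto\log\mathbb P[|g|>x]$ is concave on $[0,\infty)$ and vanishes at zero. Applying (F4) to the set of coefficient vectors for which $\|W\|\le\epsilon_G$, we obtain
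$$\mathbb P[\|W\|>t\epsilon_G]\le\delta^t\quad(t\ge1),\qquad\mathbb P[\|W\|>t\epsilon_G]\ge\delta^t\quad(0<t\le1).\tag{17}$$
Hence
$$\mathbb E\|W\|^2\le\epsilon_G^2\Big(1+\int_1^\infty2t\,2^{-t}\,dt\Big)\le5\epsilon_G^2.$$

*Proof of (8).* The identity $LD_GL=\mathcal T(D_G)-F\mathcal T(D_G)F^T$ gives
$$\pm LD_GL\preceq\|W\|(N+FNF^T)=\|W\|(2N-L\bar YL)\preceq(2\tau-1)\|W\|\,L\bar YL.$$
Thus $\|G\|\le(2\tau-1)\|W\|$. The matrix $\tilde Z$ has rank at most one and $U\succ0$, so
$$\mathbb E\operatorname{tr}\tilde Z^2=\mathbb E(\operatorname{tr}\tilde Z)^2\ge m^2.$$
It follows that $\mathbb E\|G\|^2\ge m^{-1}\mathbb E\operatorname{tr}G^2\ge(m-1)/n_s$. Combining this with the second-moment bound proves (8). ∎

### D. Proof of Theorem 1

Set
$$\alpha=\eta/6,\qquad k=1+\log(8/\alpha),\qquad r=\sqrt k\,\epsilon_0,\qquad B=\rho/n_s.$$
Note that $212k^2/\alpha^2\le\kappa_\eta$.

*Step 1: Lemma 1 applies with high probability.* The hypothesis of (i) implies $\kappa_\eta\epsilon_0^2<1$. The hypothesis of (ii), together with (7), implies $\kappa_\eta\epsilon_0^2<\epsilon_0$. Then $\epsilon_0<1$, and again $\kappa_\eta\epsilon_0^2<1$. In either case $r\le1/2$, and (F1) gives
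$$\mathbb P[\|Y_{\mathcal S}-\bar Y\|_{\bar Y}>r]\le\delta\Big(\frac\delta{2m}\Big)^{k-1}\le\frac{\alpha\delta}8.\tag{18}$$
If $W$ vanishes identically, so does $V$. Then (i) follows from (18) and Lemma 1, and (ii) is vacuous. Assume from now on that $\epsilon_G>0$.

*Step 2: Comparing the tails of $\|V\|$ and $\|W\|$.* Put $\ell=\log(16/(\alpha\delta))$, so that $\ell\le k\log(2/\delta)$. Choose
$$\beta=\frac{\alpha^2}{280kB},\qquad\frac1\lambda=\frac1\beta+\frac{\alpha\epsilon_G}\ell.$$
These parameters are admissible in Theorem 3, and $e^{21\beta B}\le1+\alpha$. By (7), $\varsigma^2\ell\le4k\epsilon_G^2$. Since $\lambda\le\ell/(\alpha\epsilon_G)$, it follows that $70\beta B\lambda\varsigma^2\le\alpha\epsilon_G$. The additive shift in (9) is therefore at most
$$\Delta=\alpha\epsilon_G+\beta^{-1}\log(2m).$$
With $h=\ell/\lambda$ and $d=210k^2\alpha^{-2}\epsilon_0^2$, we have
$$\Delta+2h=3\alpha\epsilon_G+\frac{2\ell+\log(2m)}\beta\le3\alpha\epsilon_G+d.$$
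Here we used $2\ell+\log(2m)\le3k\log(2m/\delta)$ and $B\log(2m/\delta)=\epsilon_0^2/4$.

Given $y\in\mathbb R$, let $x_0=(1+\alpha)y+\Delta+h$ and $\varphi(x)=(1+e^{-\lambda(x-x_0)})^{-1}$. This function is $\lambda$-regular, and
$$\mathbf 1\{x>x_0+h\}-e^{-\ell}\le\varphi(x)\le\mathbf 1\{x>x_0-h\}+e^{-\ell}.$$
Since $2e^{-\ell}=\alpha\delta/8$, Theorem 3 yields
$$\mathbb P\big[\|V\|>(1+\alpha)y+3\alpha\epsilon_G+d\big]\le\mathbb P[\|W\|>y]+\frac{\alpha\delta}8.\tag{19}$$
The same holds with $V$ and $W$ interchanged. We also record that
$$d+2r^2\le\kappa_\eta\epsilon_0^2.\tag{20}$$

*Step 3: Proof of (i).* Take $y=(1+\alpha)\epsilon_G$. By (17),
$$\mathbb P[\|W\|>y]\le2^{-\alpha}\delta\le(1-\alpha/2)\delta.$$
Since $(1+\alpha)^2+3\alpha\le1+\eta$, (19) gives
$$\mathbb P[\|V\|>(1+\eta)\epsilon_G+d]\le(1-3\alpha/8)\delta.$$
Outside this event and the event in (18), inequality (20) shows that $\epsilon\ge\|V\|+2r^2$. Lemma 1 then gives $\mathcal E(\epsilon)$. The two excluded events have total probability less than $\delta$.

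*Step 4: Proof of (ii).* Use (19) with $V$ and $W$ interchanged, and with
$$y=\frac{(1-4\alpha)\epsilon_G-d}{1+\alpha}\ \ge\ (1-\eta)\epsilon_G-d.$$
Its left side is $\mathbb P[\|W\|>(1-\alpha)\epsilon_G]$. By (17), this is at least $2^\alpha\delta\ge(1+\alpha/2)\delta$. Hence
$$\mathbb P[\|V\|>(1-\eta)\epsilon_G-d]\ge(1+3\alpha/8)\delta.$$
After removing the event in (18), an event of probability at least $(1+\alpha/4)\delta>\delta$ remains. On it, (20) gives $\|V\|-2r^2>\epsilon$, so $\mathcal E(\epsilon)$ fails by Lemma 1.

*Step 5: Proof of (6).* The upper bound on $\epsilon^\star$ follows from (i) if the threshold in (i) is below one, and from $\epsilon^\star\le1$ otherwise. If the threshold in (ii) is positive, then it is below one by the argument of Step 1, and (ii) gives the lower bound. Otherwise the lower bound is trivial. ∎

### E. Proof of Theorem 2

Put $B=\rho/n_s$, $\ell=\log(2/\delta)$ and $\Lambda=B(\ell+\log(2m))=r^2/4$. Define $x$, $\beta$, $\nu$ and $\lambda$ by
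$$\frac1x=64+10\sqrt{\frac t\Lambda},\qquad\beta=\frac xB,\qquad\nu=1+100x,\qquad\frac1\lambda=\frac1\beta+\frac{\nu\varsigma}{\sqrt{2\ell}}.$$
Since $x\le1/64$, Theorem 3 applies, and
$$e^{42x}+140x\le1+200x\le\nu^2.$$

The norm $\|W\|=\max_{\|u\|=1}|u^TWu|$ is a $\varsigma$-Lipschitz function of the coefficients in (3). Apply (9) with $\varphi(y)=e^{\lambda y}$, and then (F3). This gives
$$\frac1\lambda\log\mathbb Ee^{\lambda\|V\|}\le\nu\,\mathbb E\|W\|+\frac{\lambda\nu^2\varsigma^2}2+\frac{\log(2m)}\beta.$$
By Markov's inequality, $\|V\|$ exceeds the right side by more than $\ell/\lambda$ with probability at most $\delta/2$. The choice of $\lambda$ gives
$$\frac{\lambda\nu^2\varsigma^2}2+\frac\ell\lambda\le\nu\varsigma\sqrt{2\ell}+\frac\ell\beta.$$
Thus, with probability at least $1-\delta/2$,
$$\|V\|\le\nu t+\frac\Lambda x\le t+20\sqrt{t\Lambda}+64\Lambda=t+10r\sqrt t+16r^2.$$

The hypothesis $\epsilon<1$ implies $r<1/5$. By (F1), $\|Y_{\mathcal S}-\bar Y\|_{\bar Y}\le r$ with probability at least $1-\delta/2$. On the intersection of the two events,
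$$\|V\|+2r^2\le(\sqrt t+5r)^2=\epsilon,$$
and Lemma 1 gives $\mathcal E(\epsilon)$. ∎
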